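# Lower Bounds for Euclidean Reformulations of Variational Inequalities on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperplane projection methods for pseudomonotone variational inequalities on Hadamard manifolds are analysed under the assumption that the separating half-spaces are convex. We ask whether a change of variables or of metric, tailored to the problem, can bypass this assumption. On every Hadamard manifold of dimension at least three and nonconstant curvature, we construct a smooth convex function whose sublevel sets near its minimizer cannot be made convex by any bi-Lipschitz change of variables, or by any Lipschitz quotient parametrization from a normed space. No Hadamard metric makes its gradient pseudomonotone with all its half-spaces convex. For strongly monotone gradient fields of condition number $Q$ on a suitable fixed ball of such a manifold, the worst-case distortion is at least $(\log Q)^{1/9}$ for large $Q$, and at least $\exp(c(\log Q)^{1/6})$ if the manifold is symmetric. The worst-case Lipschitz constant of the derivative of a normalized change of variables has exact order $Q^{1/4}$.

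**AMS subject classifications:** 47J20, 53C20, 90C25, 90C33

**Key words:** Variational inequality, Hadamard manifold, pseudomonotone vector field, hidden convexity, distortion, lower bound.

## 1. Introduction

Variational inequalities on Hadamard manifolds go back to Németh [13]. Given a Hadamard manifold $\mathscr H$, a closed convex set $\mathcal C\subset\mathscr H$ and a vector field $V$, one seeks $p\in\mathcal C$ with $\langle V(p),\mathrm{Exp}_p^{-1}x\rangle\ge0$ for all $x\in\mathcal C$. A common assumption is pseudomonotonicity:
$$\langle V(x),\mathrm{Exp}_x^{-1}y\rangle\ge0\ \Longrightarrow\ \langle V(y),\mathrm{Exp}_y^{-1}x\rangle\le0. \tag{1.1}$$

Tang and Huang [15] extended Korpelevich's method to such problems, and Yao *et al.* [17] added inertia and a Halpern anchor. Both methods project onto half-spaces
$$H(x,\nu):=\{y\in\mathscr H\mid\langle\nu,\mathrm{Exp}_x^{-1}y\rangle\le0\}$$
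with $\nu=V(x)$. Condition (C6) of [17] requires the half-spaces met during a run to be convex. Its form independent of the run is:

**(H)** $H(x,V(x))$ is convex for every $x$.

This is automatic in constant curvature and on surfaces [7, 11], but Wang *et al.* [16] showed that half-spaces need not be convex in general.

The introduction of [17] recalls two transformations that might bring further problems within reach of its convergence theorem. One may pass to Euclidean coordinates, at the risk of losing pseudomonotonicity, or replace the metric, as Da Cruz Neto *et al.* [5] do. In hyperbolic space the Klein model preserves convex sets, which Criscitiello *et al.* [4] exploit algorithmically. Beltrami's theorem excludes a chart straightening all geodesics in nonconstant curvature, and Kristály *et al.* [9] proved that the exponential map preserves convex hulls only in flat space.

These obstructions concern one chart serving all problems. A chart adapted to a single problem can do much more. Boumal *et al.* [3] showed that every smooth globally Polyak–Łojasiewicz function with a unique minimizer, hence every smooth strongly convex function, is a quadratic in suitable coordinates. Fatkhullin *et al.* [6] obtained complexity bounds for such hidden convex problems in terms of the conditioning of the change of variables. Levin *et al.* [10] studied parametrizations with additional variables.

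Here we prove lower bounds for transformations that may depend on the problem. Our examples have $\mathcal C=\mathscr H$ and $V=\operatorname{grad}f$. A differentiable substitution $x=\Phi(y)$ with convex domain turns $V$ into $\nabla(f\circ\Phi)$. If this operator is pseudomonotone, then $f\circ\Phi$ has convex sublevel sets. We require only the latter property, which also makes sense for nonsmooth $\Phi$.

Suppose that $\dim\mathscr H\ge3$ and the curvature is not constant. We show that the distortion needed on a fixed ball tends to infinity with the condition number $Q$, and is infinite for one smooth convex function. Additional variables do not help (Theorem 4.1). The nonlinearity needed in a smooth chart has exact order $Q^{1/4}$ (Theorem 5.1). Under (H), both quantities are bounded independently of $Q$ (Theorem 5.2), so (H) cannot in general be arranged by changing the metric. We know of no earlier lower bounds of this kind.

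Two ingredients have precedents. Prescribing nested sublevel sets to produce counterexamples is the method of Bolte and Pauwels [2] in the plane. Lytchak and Petrunin [12] used the relation between the Jacobi operator and the tangent cones of a convex set along a boundary geodesic, which suggests the shape of our sets.

Section 2 fixes the definitions. Section 3 constructs the convex sets, and Section 4 derives the distortion bounds. Section 5 treats smooth charts and condition (H), and Section 6 lists what remains open.

## 2. Preliminaries

We refer to [14] for standard Riemannian geometry. Let $d=\dim\mathscr H$. We write $B(x,a)$ for an open ball, $K^\rho$ for the closed $\rho$-neighbourhood of $K$, and $|\cdot|$ for a Euclidean norm. The letters $c,C$ denote positive constants depending only on $\mathscr H$ and a fixed point $p$.

Call $p$ *anisotropic* if the sectional curvatures at $p$ are not all equal. By Schur's theorem, such a point exists exactly when $d\ge3$ and the curvature is not constant. At such a point, the Jacobi operator $R(\cdot,u)u$ is nonscalar on $u^\perp$ for some unit vector $u$. Otherwise planes sharing a line would have equal curvature, and hence all planes would.

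Let $\mathscr F_Q$ consist of the convex functions $f:\mathscr H\to\mathbb R$ with $\min f=f(p)=0$ such that, along each unit speed geodesic in $B(p,2)$ with parameter $s$, the function $f-s^2/2$ is convex and $f-Qs^2/2$ is concave. On this ball, $\operatorname{grad}f$ is strongly monotone and Lipschitz, with condition number at most $Q$.

**Definition 2.1.** Let $B$ be a ball centred at $p$. A *reformulation of $f$ on $B$ with distortion at most $D$* is a map $\Phi:Y\to B$, where $Y$ is a nonempty open subset of a real normed space, such that:

**(R1)** $\operatorname{dist}(\Phi y,\Phi y')\le\|y-y'\|$ for all $y,y'\in Y$.

**(R2)** For all $y\in Y$ and $x\in B$, some $y'\in\Phi^{-1}(x)$ satisfies $\|y-y'\|\le D\operatorname{dist}(\Phi y,x)$.

**(R3)** For each sublevel set $L\subset B$ of $f$, the set $\Phi^{-1}(L)$ is convex and closed in the normed space.

Conditions (R1) and (R2) describe a Lipschitz quotient map [1]. After the norm is rescaled, any bi-Lipschitz homeomorphism onto $B$ satisfies them, with $D$ the product of its two Lipschitz constants. In that case closedness in (R3) follows from compactness.

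Nested convex sets can be turned into approximate sublevel sets as follows.

**Lemma 2.1.** *Let $K_1\supset K_2\supset\cdots$ be compact convex subsets of $B(p,1)$ containing $p$.*

1. *Suppose there are $J$ sets, $K_1\subset\{p\}^a$ and $K_1\subset K_J^b$, where $0<b\le a$. For each $\rho>0$, some $f\in\mathscr F_Q$ with $Q\le C(a/b)^2(1+b^2/\rho^2)^J$ has sublevel sets $L_j$ satisfying $K_j\subset L_j\subset K_j^\rho$.*
2. *Suppose the sequence is infinite and $0<\rho_j\to0$. Some $C^\infty$ convex function with minimizer set $\bigcap K_j$ has sublevel sets $L_j$ satisfying $K_j\subset L_j\subset K_j^{\rho_j}$.*

*Proof.* For the first assertion, set
$$f=\operatorname{dist}^2(\cdot,p)+\sum_{j=1}^Jc_j\operatorname{dist}^2(\cdot,K_j),\qquad c_j=\frac{a^2}{\rho^2}\Big(1+\frac{b^2}{\rho^2}\Big)^{J-j}.$$
On $K_j$ we have $f\le a^2+b^2\sum_{i>j}c_i=c_j\rho^2$, while $f>c_j\rho^2$ outside $K_j^\rho$. All terms are convex, and the first is $2$-strongly convex. Each squared distance is a minimum of functions with Hessian at most $C$ on $B(p,2)$. Thus $Q=C(1+\sum c_j)$ is admissible, which gives the bound.

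For the second assertion, we use the theorem of Greene and Wu [8] that a strongly convex function on a Riemannian manifold can be uniformly approximated by $C^\infty$ convex functions. Approximate $\operatorname{dist}(\cdot,K_j)+\frac{\rho_j}8\operatorname{dist}^2(\cdot,p)$ within $\rho_j/8$. The result is at most $\rho_j/4$ on $K_j$ and exceeds $3\rho_j/4$ outside $K_j^{\rho_j}$. Composing with a smooth nondecreasing convex function, we get a smooth convex $f_j\ge0$ that vanishes on $K_j$ and is at least $1$ outside $K_j^{\rho_j}$.

Choose $c_j>0$ decreasing so fast that $f=\sum c_jf_j$ converges smoothly on compact sets and $\sum_{i>j}c_i\max_{K_1}f_i\le c_j/2$. Then $L_j=\{f\le c_j/2\}$ has the required property, and the zero set of $f$ is $\bigcap K_j$. □

## 3. A Nested Family of Convex Sets

Let $p$ be anisotropic. Choose a unit speed geodesic $\gamma$ with $\gamma(0)=p$ whose Jacobi operator at $p$ is nonscalar. Put $m=d-1$, and let $A(t)$ be the matrix of $-R(\cdot,\gamma')\gamma'$ in a parallel orthonormal normal frame $e_1,\dots,e_m$. We choose the frame so that
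$$A(0)=\operatorname{diag}(\lambda_1,\dots,\lambda_m),\qquad0\le\lambda_1\le\dots\le\lambda_m,\qquad\Delta:=\lambda_m-\lambda_1>0.$$
Let $\eta(\ell)=\max_{|t|\le2\ell}\|A(t)-A(0)\|$. Then $\eta(\ell)\le C\ell$ for $\ell\le1$, and $\eta\equiv0$ on a symmetric space.

We use Fermi coordinates $(t,z)\mapsto\mathrm{Exp}_{\gamma(t)}\sum z_ie_i(t)$, in which $|z|$ is the distance to $\gamma$. Near $\gamma([-1,1])$ they change distances by a factor of at most $2$.

The construction has two inputs, subject to the following conditions:

**(A1)** $D$ is sufficiently large, depending only on $\mathscr H$ and $\gamma$.

**(A2)** $0<\ell\le1/4$ and $\eta(\ell)\le D^{-2.2}$.

**Construction 3.1.**

1. Set $q=\cosh1$, $M=\lceil300\log_qD\rceil$, $h=\ell/(2M)$ and $\delta=\Delta h^2$.
2. Let $N$ be the least integer with $W:=q^{N\delta}\ge D^{2.1}$. Set $r=q^{-N/100}$, $\epsilon=r^6$ and $\rho=\epsilon^2$.
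3. Write $z=\epsilon\zeta$ and $\varphi(\xi,\mu)=|\xi|^{1+\delta}\mu^{-\delta}$. For $0\le n\le N$, define
$$\mu_n(t)=q^{-n}\min_{i\in n+2\mathbb Z}\cosh(t/h-i),$$
$$g_n(t,\zeta)=-8\zeta_1+\varphi\big(\zeta,\cos(t/\ell)\big)+\varphi\big(\zeta_m,\mu_n(t)\big)+r(t^2+|\zeta|^2-2).$$
4. With $S=\gamma([-\ell,\ell])$, set $K_n=S^\epsilon\cap\{g_n\le0\}$ for $n\le N$, and $K_{N+1}=K_N\cap S^\rho$.

As $D\to\infty$, we have $\delta\to0$ and $r\to0$, uniformly in $\ell$. Since $N\ge1/\delta\ge1/\ell$, condition (A1) gives
$$W\le2D^{2.1},\quad r^\delta=W^{-0.01},\quad N\le C\ell^{-2}\log^3D,\quad\max\{D,W,N,\ell^{-1}\}\le r^{-1/4}. \tag{3.1}$$
On $\{|t|\le1.01\ell,\ |\zeta|\le2\}$, each $g_n$ is Lipschitz in $(t,\zeta)$ with constant $CW\le1/r$.

Because $\mu_{n+1}\le q^{-n}\le\mu_n$, the sets $K_n$ decrease. Each is a neighbourhood of $S$, since $g_n(t,0)\le-r$. Moreover,
$$g_{n+1}(ih,\cdot)=g_n(ih,\cdot)\quad\text{if }i\equiv n\pmod2. \tag{3.2}$$

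**Remark 3.1.** The cross-sections of $K_n$ are approximately cones with apex on $\gamma$, and they narrow in the direction $e_m$ as $n$ grows. By (3.2), the narrowing alternates between the even and the odd sections $t=ih$. In a normed space, homotheties centred at the ends of $S$ can carry a ball back and forth between two such sections without changing its shape. The ball then escapes every narrowing step, which will force a large distortion.

The gap $\Delta$ allows the narrowing to preserve geodesic convexity.

**Lemma 3.1.** *Under (A1) and (A2), all the sets $K_n$ are convex.*

*Proof.* The tubes $S^\epsilon$ and $S^\rho$ are convex. It suffices to show that $g_n$ has no positive interior maximum along a nonconstant geodesic in $S^\epsilon$.

The Christoffel symbols vanish on $\gamma$, and linearizing the geodesic equation there gives the Jacobi equation. With $E=\dot t^2+|\dot\zeta|^2$, geodesics in $S^\epsilon$ therefore satisfy
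$$|\ddot t|+|\ddot\zeta-\dot t^2A(t)\zeta|\le C\epsilon E. \tag{3.3}$$

Suppose a positive interior maximum exists. At that point, replace $\mu_n$ by a branch $\mu=q^{-n}\cosh(t/h-i)$ attaining the minimum. The function $\varphi$ is $C^1$ and jointly convex for $\mu>0$, being the perspective of $|\xi|^{1+\delta}$. Replace both occurrences of $\varphi$ by their tangent affine functions. This gives a smooth minorant $\tilde g$ of $g_n$ that touches it at the point, so $\ddot{\tilde g}\le0$ there.

First compute $\ddot{\tilde g}$ as if $\ddot t=0$ and $\ddot\zeta=\dot t^2A(0)\zeta$. We use
$$\nabla_\xi\varphi=(1+\delta)|\xi|^{\delta-1}\mu^{-\delta}\xi,\qquad\mu\,\partial_\mu\varphi=-\delta\varphi,\qquad\delta\mu''/\mu=\Delta,$$
where $\nabla_\xi\varphi=0$ at $\xi=0$. The four terms of $g_n$ contribute at least
$$-8\lambda_1\zeta_1\dot t^2,\quad(\lambda_1+\delta\ell^{-2})\,\varphi(\zeta,\cos(t/\ell))\,\dot t^2,\quad(\lambda_m-\Delta)\,\varphi(\zeta_m,\mu)\,\dot t^2,\quad2rE.$$
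The last term of $g_n$ is nonpositive on $S^\epsilon$, and $\lambda_m-\Delta=\lambda_1$. Adding the errors from (3.3) and from $A(t)-A(0)$, we obtain
$$\ddot{\tilde g}\ge\Big(\lambda_1g_n+\frac\Delta{4M^2}|\zeta|^{1+\delta}-CW\eta(\ell)|\zeta|\Big)\dot t^2+(2r-Cr^5)E.$$

By (A1), (A2) and (3.1), we have $CW\eta(\ell)\le\min\{1,\Delta r^\delta/(4M^2)\}$. Hence the large bracket is nonnegative if $|\zeta|\ge r$, and at least $-r$ otherwise. Thus $\ddot{\tilde g}\ge rE/2>0$, a contradiction. □

From now on, let $L_n$ be any sets with
$$K_n\subset L_n\subset K_n^\rho,\qquad0\le n\le N+1. \tag{3.4}$$
A point of $L_n$ is within $2r^6$ of $K_n$ in the coordinates $(t,\zeta)$. So for $n\le N$,
$$g_n\le2r^5\quad\text{and}\quad|\zeta|\le1+2r^6\quad\text{on }L_n. \tag{3.5}$$
The identity (3.2) survives this approximation in the following form.

**Lemma 3.2.** *Assume (A1), (A2) and (3.4). Let $n<N$, $0\le i\le M$ and $i\equiv n\pmod2$. If $x=(t,\zeta)$ satisfies $|t-ih|\le r^5$ and $B(x,2r^2\epsilon)\subset L_n$, then $x\in K_{n+1}$.*

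*Proof.* The point $(t,(1+r^2)\zeta)$ lies in this ball. By (3.5), $|\zeta|\le1$, so $x\in S^\epsilon$. Convexity of $g_n(t,\cdot)$ and $g_n(t,0)\le-r$ give
$$g_n(t,\zeta)\le\frac{2r^5-r^3}{1+r^2}\le-\frac{r^3}2.$$
By (3.2) and the Lipschitz bound, $g_{n+1}(t,\zeta)\le g_n(t,\zeta)+2r^4<0$. □

## 4. Distortion Analysis

We now make the argument of Remark 3.1 precise.

**Lemma 4.1.** *Assume (A1) and (A2), and let $f$ have sublevel sets satisfying (3.4). Then $f$ has no reformulation with distortion at most $D$ on any ball $B\supset B(p,2\ell)$.*

*Proof.* Suppose $\Phi$ is such a reformulation, and put $Y_n=\Phi^{-1}(L_n)$.

*Step 1: choosing two sections.* By (R2), there are points $y_\pm$ with $\Phi y_\pm=\gamma(\pm\ell)$ and $\|y_+-y_-\|\le2D\ell$. They belong to every $Y_n$. The segment $y(s)=(1-s)y_-+sy_+$ lies in $Y_{N+1}$, so its image lies in $S^{2\rho}$.

The $t$-coordinate of $\Phi y(s)$ runs from $-\ell$ to $\ell$ and is $4D\ell$-Lipschitz in $s$. For $0\le i\le M$, let $s_i$ be the first parameter at which it equals $ih$. These parameters increase, with $s_0\ge1/(4D)$ and $1-s_M\ge1/(8D)$. Therefore
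$$\prod_{i=0}^{M-1}\frac{s_i}{s_{i+1}}\cdot\frac{1-s_{i+1}}{1-s_i}\ge\frac1{32D^2}\ge q^{-M/100}.$$
For some $i$, both $s_i/s_{i+1}$ and $(1-s_{i+1})/(1-s_i)$ thus lie in $[q^{-1/100},1]$. Fix this $i$.

Let $i_n\in\{i,i+1\}$ have the parity of $n$, and put $b_n=y(s_{i_n})$. Then $b_n$ is sent to $b_{n+1}$ by a homothety with centre $y_-$ or $y_+$ and ratio $\theta_n\in[q^{-1/100},1]$. This homothety maps every $Y_j$ into itself. Put $\sigma_0=1$ and $\sigma_{n+1}=\theta_n\sigma_n$, so that $r\le\sigma_n\le1$ for $n\le N$.

*Step 2: the initial ball.* Let $x_0$ have coordinates $t=i_0h$ and $\zeta=(1/2,0,\dots,0)$. On $B(x_0,\epsilon/20)$ we have $\zeta_1\ge0.4$ and $|\zeta|\le0.6$, hence $g_0\le-8\zeta_1+4|\zeta|<0$. So this ball lies in $K_0$.

By (R2), $x_0=\Phi(b_0+v)$ for some $v$ with $\|v\|\le D\epsilon$. By (R1), the ball $B(b_0+v,\epsilon/20)$ has the same intersection with the open set $Y$ as with the closed set $Y_0$. Being connected, it lies in $Y_0$.

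*Step 3: moving the ball.* Set $a_0=\epsilon/20$ and $a_{n+1}=\theta_n(a_n-2Dr^2\epsilon)$. By (3.1),
$$a_n\ge\sigma_n\epsilon/20-2NDr^2\epsilon\ge\sigma_n\epsilon/40\qquad(n\le N).$$
We claim that
$$B(b_n+\sigma_nv,a_n)\subset Y_n\qquad(0\le n\le N). \tag{4.1}$$

Assume this for some $n<N$, and take $y\in B(b_n+\sigma_nv,a_n-2Dr^2\epsilon)$. By (R2), $B(\Phi y,2r^2\epsilon)\subset L_n$. Since $\|y-b_n\|\le2D\epsilon$, the $t$-coordinate of $\Phi y$ is within $4D\epsilon\le r^5$ of $i_nh$. Lemma 3.2 gives $y\in Y_{n+1}$. Applying the homothety of Step 1 proves (4.1) for $n+1$.

*Step 4: the final ball does not fit.* Write $\sigma=\sigma_N$ and $x=\Phi(b_N+\sigma v)$. By (4.1) and (R2), $L_N$ contains $B(x,\sigma\epsilon/(40D))$. By (R1), all points of this ball satisfy $|\zeta|\le2D\sigma$. Moving from $x$ in the coordinate $\zeta_m$, we find a point of the ball with $|\zeta_m|\ge\sigma/(100D)$. As $\mu_N^{-\delta}\ge W/2$, the bound (3.5) gives
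$$\frac W2\Big(\frac\sigma{100D}\Big)^{1+\delta}\le8|\zeta|+3r\le19D\sigma.$$
Consequently $D^{2.079}\le W^{0.99}\le W\sigma^\delta\le CD^{2+\delta}$, which is false for large $D$. □

Combining the lemmas gives the main result.

**Theorem 4.1.** *Let $p$ be an anisotropic point of a Hadamard manifold $\mathscr H$.*

1. *For every sufficiently large $Q$, some $f\in\mathscr F_Q$ has no reformulation on $B(p,1)$ with distortion at most $(\log Q)^{1/9}$.*
2. *If $\mathscr H$ is symmetric, the same holds with $\exp\big(c(\log Q)^{1/6}\big)$ in place of $(\log Q)^{1/9}$.*
3. *Some $C^\infty$ convex function on $\mathscr H$ with unique minimizer $p$ has no reformulation of finite distortion on any ball centred at $p$.*

*Proof.* Apply the first part of Lemma 2.1 to $K_0,\dots,K_{N+1}$, with $a=b=1$. Since $\log(1/\rho)\le CN$, we obtain $f\in\mathscr F_{Q'}$ satisfying (3.4), where
$$\log Q'\le CN^2\le C\ell^{-4}\log^6D.$$

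In general, take $D=(\log Q)^{1/9}$ and $\ell=cD^{-2.2}$, with $c$ small enough for (A2). Then $\log Q'\le CD^{8.8}\log^6D\le\log Q$. In the symmetric case, take $\ell=1/4$ and $\log D=c(\log Q)^{1/6}$, which again gives $Q'\le Q$. Lemma 4.1 proves the first two assertions.

For the third, perform the construction for a sequence $D_k\to\infty$. Choose $\ell_k\to0$ satisfying (A2), and so small that $B(p,2\ell_k)$ lies in the last set of the preceding construction. All the sets then form one nested sequence with intersection $\{p\}$. The second part of Lemma 2.1 gives a function satisfying (3.4) for every $k$, and Lemma 4.1 excludes every finite distortion. □

The second assertion applies to positive definite matrices of order at least two with the affine-invariant metric, and to complex hyperbolic spaces of complex dimension at least two.

**Remark 4.1.** On a symmetric space of nonconstant curvature, we may keep $\ell_k=1/4$ in the last argument and obtain nesting by letting $D_k$ grow fast. The solution set is then the segment $S$. Lemma 4.1 uses convexity only along segments ending at $y_\pm$. So no bi-Lipschitz change of variables on $B(p,1)$ even makes the sublevel sets star-shaped about every solution. For gradient fields, this star-shapedness says that all solutions lie in every separating half-space, which is the property behind (3.15) in [17].

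## 5. Smooth Changes of Variables

In this section, $B=B(p,1)$ is identified with the Euclidean unit ball through normal coordinates, with Christoffel symbols $\Gamma_x$. The vector $x$ at the point $x$ is then $-\mathrm{Exp}_x^{-1}p$.

A *convexifying chart* for $f$ is a $C^1$ diffeomorphism $\Psi$ from $B$ onto an open subset of $\mathbb R^d$ that maps each sublevel set contained in $B$ to a convex set. We normalize it by an affine map so that $\Psi(0)=0$ and $\Psi'(0)=I$, and measure its nonlinearity by $\operatorname{Lip}\Psi'$.

If $f$ is $C^1$ and $V=\operatorname{grad}f$ is pseudomonotone, applying (1.1) along a geodesic gives
$$\langle V(x),\mathrm{Exp}_x^{-1}y\rangle\ge0\ \Longrightarrow\ f(y)\ge f(x). \tag{5.1}$$
The second inequality is strict if the first is.

Our upper bounds come from one family of radial charts.

**Lemma 5.1.** *For each $\Lambda>0$ there is a normalized smooth diffeomorphism $\Psi_\Lambda$ of $\mathbb R^d$ onto a ball, with $\operatorname{Lip}\Psi_\Lambda'\le C\sqrt\Lambda$, having the following property. Let $f$ have unique minimizer $p$ and a continuous pseudomonotone gradient $V$ on $B$. If*
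$$\langle V(x),\Lambda|v|^2x+\Gamma_x(v,v)\rangle>0\quad\text{for }x\in B\setminus\{p\},\ 0\ne v\perp V(x), \tag{5.2}$$
*then $\Psi_\Lambda$ restricts to a convexifying chart for $f$.*

*Proof.* Let $\psi''(s)=\Lambda e^{-\Lambda s^2/2}$, $\psi(0)=1$ and $\psi'(0)=0$. Put $\Psi_\Lambda(x)=x/\psi(|x|)$. The function $\psi$ is even, grows linearly, and satisfies $\psi-s\psi'=e^{-\Lambda s^2/2}>0$. So $\Psi_\Lambda$ is a smooth radial diffeomorphism onto a ball. Also $\Psi_\Lambda(x)=\Lambda^{-1/2}\Psi_1(\Lambda^{1/2}x)$, and $\Psi_1$ has bounded second derivatives. This gives the Lipschitz bound.

Let $x(s)$ be the preimage of a segment in the ball $\Psi_\Lambda(B)$. The curve $X=(x,\psi(|x|))$ lies in a fixed two-dimensional linear space, spanned by $X$ and $\dot X$. After reparametrization, $\ddot X=\lambda X$ for a scalar function $\lambda$. The last coordinate gives
$$\lambda\,(\psi-|x|\psi')=\dot x^T\,\nabla^2\big(\psi(|x|)\big)\,\dot x.$$
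This Euclidean Hessian has eigenvalues $\psi''$ and $\psi'/|x|\ge\psi''$, so $\lambda\ge\Lambda|\dot x|^2$.

Suppose $f(x(s))$ has an interior maximum at $s=0$, and write $x=x(0)$. Then $x\ne p$ and $\dot x\perp V(x)$, and (5.1) gives $\langle V(x),x\rangle>0$. By (5.2),
$$\langle V(x),\mathrm{Exp}_x^{-1}x(s)\rangle=\tfrac{s^2}2\langle V(x),\lambda x+\Gamma_x(\dot x,\dot x)\rangle+o(s^2)>0$$
for small $s\ne0$. By (5.1), this contradicts maximality. □

For the nonlinearity, the upper and lower bounds match.

**Theorem 5.1.** *Let $p$ be anisotropic and $Q$ sufficiently large. Every $f\in\mathscr F_Q$ has a convexifying chart with $\operatorname{Lip}\Psi'\le CQ^{1/4}$. Some $f\in\mathscr F_Q$ has none with $\operatorname{Lip}\Psi'\le cQ^{1/4}$.*

*Proof.* *Upper bound.* For $x\in B$, a gradient step of length $\|V(x)\|/Q\le1$ shows that $f(x)\ge\|V(x)\|^2/(2Q)$. Together with $f(x)\ge|x|^2/2$ and convexity, this yields
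$$\langle V(x),x\rangle\ge f(x)\ge\frac{|x|\,\|V(x)\|}{2\sqrt Q}.$$
Since $\|\Gamma_x(v,v)\|\le C|x||v|^2$, condition (5.2) holds with $\Lambda=C\sqrt Q$.

*Lower bound, Step 1: an eight-term identity.* Choose the normal coordinates and orthonormal $u,v\in\mathbb R^{d-1}\times\{0\}$ so that $k:=\langle R(v,u)u,e_d\rangle>0$, where $e_d$ is the last basis vector. Geodesics satisfy $\ddot x=-\frac23R(x,\dot x)\dot x+O(|x|^2|\dot x|^2)$, with $R$ taken at $p$. In the rescaled coordinates $x=(\ell\alpha,\ell^3\beta)$, on bounded sets, this becomes
$$\ddot\alpha=0,\qquad\ddot\beta=P_\alpha(\dot\alpha),\qquad P_\alpha(w):=-\tfrac23\langle R(\alpha,w)w,e_d\rangle, \tag{5.3}$$
up to errors $O(\ell)(|\dot\alpha|^2+\dot\beta^2)$.

Consider the eight triples $(\varsigma_j,\alpha_j,w_j)$ given by
$$\begin{gathered}(+,u,u+v),\quad(-,0,u+v),\quad(-,u,u-v),\quad(+,0,u-v),\\(-,u+v,u),\quad(-,v,u),\quad(+,u-v,u),\quad(+,-v,u).\end{gathered}$$
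Write $[\phi]_j=\phi(\alpha_j+w_j)-2\phi(\alpha_j)+\phi(\alpha_j-w_j)$. Direct expansion gives, for every function $\phi$,
$$\sum_j\varsigma_j[\phi]_j=0,\qquad\sum_j\varsigma_jP_{\alpha_j}(w_j)=4k. \tag{5.4}$$

*Step 2: eight convex sets.* Let $\tau_j=\langle\alpha,w_j\rangle/|w_j|^2$, and define
$$U_j(\alpha)=\Big(\frac k{16}-\frac{\varsigma_j}2P_\alpha(w_j)\Big)\tau_j^2+M_0|\alpha-\tau_jw_j|^2,\qquad G_j=\varsigma_j\beta+U_j(\alpha)-M_j.$$
Since $P_\alpha(w_j)$ is constant in the direction $w_j$, we have $[U_j]_j=k/8-\varsigma_jP_{\alpha_j}(w_j)$. Likewise, along (5.3), $\ddot G_j$ is a quadratic form in $\dot\alpha$ with value $k/8$ at $w_j$. Fix $M_0$ so large that all eight forms are positive definite for $|\alpha|\le4$.

Define $X_j^\pm=(\alpha_j\pm w_j,\beta_j^\pm)$ by $G_j(X_j^\pm)=-k/8$. Choose $M_8,\dots,M_1$ in this order, so that $G_j(\alpha,0)<0$ for $|\alpha|\le4$ and $G_j(X_i^\pm)<0$ for $i>j$.

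Finally put $G_0=|\alpha|^2+\omega\beta^2-16$. For small $\omega>0$, we have $G_0(X_j^\pm)<0$. Moreover $\omega|\beta|\le4\sqrt\omega$ on $\{G_0\le0\}$, so there $\ddot G_0$ is positive definite along (5.3). Let $Z_j\subset\mathscr H$ be defined by $G_0,\dots,G_j\le0$.

For small $\ell$, the Riemannian Hessian of $G_0$ is positive definite on $Z_0$. The pairs of interior points joined by a geodesic inside $\operatorname{int}Z_0$ therefore form a nonempty open and closed subset of the connected set $(\operatorname{int}Z_0)^2$. Hence $Z_0$ is convex. Along a nonconstant geodesic in $Z_0$, the equation $\dot G_j=0$ with $j\ge1$ implies $|\dot\beta|\le C|\dot\alpha|$, and so $\ddot G_j>0$. Thus every $Z_j$ is convex.

All these sets contain the disc $\{|\alpha|\le4,\beta=0\}$ and lie within $C\ell^3$ of it. Fix a small $\kappa>0$. Lemma 2.1, with $a=5\ell$, $b=C\ell^3$ and $\rho=\kappa\ell^3$, gives a function of condition number at most $C_\kappa\ell^{-4}$ with sublevel sets $Z_j\subset L_j\subset Z_j^\rho$. Take $\ell=(C_\kappa/Q)^{1/4}$.

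*Step 3: the contradiction.* Suppose a convexifying chart has $\operatorname{Lip}\Psi'\le\kappa/(5\ell)$. Then $\Psi-\mathrm{id}$ is $\kappa$-Lipschitz on $\{|x|\le5\ell\}$, which contains every $L_j$. Extend it from this ball to $\mathbb R^d$ with the same constant.

The map $x\mapsto(\Psi_1,\dots,\Psi_{d-1},x_d)$, where subscripts now denote components, is a bijection by the contraction principle. Let $x(\alpha,\beta)$ be the preimage of $(\ell\alpha,\ell^3\beta)$, and put $\phi(\alpha)=\ell^{-3}\Psi_d(x(\alpha,0))$. For bounded $(\alpha,\beta)$, the point $x(\alpha,\beta)$ has rescaled coordinates $(\alpha+O(\kappa),\beta)$. Since $|x(\alpha,\beta)-x(\alpha,0)|\le2\ell^3|\beta|$, we also have
$$\Psi(x(\alpha,\beta))=\big(\ell\alpha,\ \ell^3(\phi(\alpha)+\beta+O(\kappa))\big). \tag{5.5}$$
The implied constants are independent of $\ell$ and $\kappa$.

For small $\kappa$, both points $x(X_j^\pm)$ lie in $Z_j$. The midpoint of their images is therefore the image of a point $x(\alpha_j,\beta)\in L_j$. Its rescaled coordinates are within $\kappa$ of those of a point of $Z_j$, so $\beta$ is bounded and $G_j(\alpha_j,\beta)\le C\kappa$. By (5.5),
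$$2\beta=\beta_j^++\beta_j^-+[\phi]_j+O(\kappa).$$
Hence $2G_j(\alpha_j,\beta)=-k/4+\varsigma_j[\phi]_j-[U_j]_j+O(\kappa)$, and so
$$\varsigma_j\big([\phi]_j+P_{\alpha_j}(w_j)\big)\le3k/8+C\kappa.$$
Summing over $j$ and using (5.4) gives $4k\le3k+C\kappa$, which fails for small $\kappa$. Therefore $\operatorname{Lip}\Psi'>\kappa/(5\ell)=cQ^{1/4}$. □

Under the half-space condition, the dependence on $Q$ disappears.

**Theorem 5.2.** *Let $p$ be any point of a Hadamard manifold. There is one $\Lambda$ such that $\Psi_\Lambda$ is a convexifying chart for every $C^1$ function with unique minimizer $p$ whose gradient is pseudomonotone and satisfies (H). In particular, these functions have reformulations on $B$ with uniformly bounded distortion and nonlinearity.*

*Proof.* For $w,v\in T_x\mathscr H$, consider the curve through $x$ with velocity $v$ that is affine in the normal coordinates centred at $o=\mathrm{Exp}_xw$. Let $\Theta(x,w,v)$ be its covariant acceleration at $x$. This is smooth in $(x,w)$ and quadratic in $v$, and $\Gamma_x(v,v)=\Theta(x,-x,v)$.

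Fix $x\in B\setminus\{p\}$. By (5.1), $\nu=V(x)/\|V(x)\|$ is defined and $\langle\nu,x\rangle>0$. Suppose $v,w\perp\nu$. Then $o$ lies on the smooth boundary of $H=H(x,\nu)$. Let $\nu_o$ be the outer normal there. Since $H$ is convex, $H\subset H':=H(o,\nu_o)$.

The geodesic from $o$ to $x$ lies in $\partial H$, so $x\in\partial H'$, and the two boundaries are tangent at $x$. The curve defining $\Theta$ therefore stays in $\partial H'$ and avoids the interior of $H$. This gives $\langle\nu,\Theta(x,w,v)\rangle\ge0$.

Take $w=-x+\langle\nu,x\rangle\nu$. As $\Theta$ is Lipschitz in $w$ on compact sets,
$$\langle\nu,\Gamma_x(v,v)\rangle\ge-C\langle\nu,x\rangle|v|^2.$$
So (5.2) holds with $\Lambda=C+1$. Finally, $\Psi_\Lambda$ is bi-Lipschitz on $B$. □

**Corollary 5.1.** *Let $\mathscr H$ have dimension at least three and nonconstant curvature, and let $f$ be the function in Theorem 4.1(3). For no smooth Hadamard metric on the underlying manifold is the gradient of $f$ pseudomonotone with property (H).*

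*Proof.* Otherwise Theorem 5.2, applied in the new metric, would give a reformulation of finite distortion on a small ball of the original metric. □

## 6. Concluding Remarks

Condition (H) confines the convergence theorem of [17], for gradient fields with a unique solution, to problems with a uniformly controlled Euclidean reformulation near the solution. In dimension at least three and nonconstant curvature, there are smooth monotone problems with no reformulation of finite distortion, even with additional variables. A change of metric cannot bring them under (H). This does not exclude that the half-spaces met by one particular run happen to be convex.

The exponent $1/4$ in Theorem 5.1 is optimal. We do not claim this for the rates in Theorem 4.1, and the true growth of the distortion remains open.
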